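# WHAT A GRADIENT-DESCENT MEMORY CAN TRACK: EXACT LANGUAGE CLASSES FOR STABLE WRITES, WITH AND WITHOUT PARETO SAFETY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient-descent memory writes each chunk of a stream by descending that chunk's loss. A Pareto-safe memory also refuses to raise the loss of any earlier chunk. We determine exactly which properties of the stream such memories can track. We assume finitely many chunk types, $L$-smooth losses, a fixed step size below $2/L$, and a bounded finite-dimensional state that is read with a fixed margin at every stream length.

With convex losses, plain gradient writes track exactly the star-free languages, and one scalar suffices for each of them. With least-squares losses they track exactly the $\mathcal L$-trivial languages, so in no dimension can they remember which chunk came first. With arbitrary smooth losses they track exactly the regular languages in which repeating a single chunk never causes a nontrivial cycle.

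Pareto-safe descent tracks exactly the $\mathcal R$-trivial languages, so it cannot remember which chunk came last. With convex losses and exact Pareto projection, the class shrinks to the languages determined by boundedly many first occurrences of each chunk.

## 1 INTRODUCTION

Many sequence models now store their context by optimization. An incoming chunk defines a loss, and a few gradient steps on that loss update a state of fixed size (Schlag et al., 2021; Sun et al., 2025; Kuratov et al., 2026). Later writes can undo earlier ones. ParetoMem (Anonymous, 2027) argues that this *catastrophic overwriting* can come from the structure of the write rule as well as from limited capacity. It proposes an ideal write that helps the present chunk and harms no earlier one, and approximates that write with stored gradients.

Both the diagnosis and the remedy are stated in terms of write losses, while a memory is used through what can be read from it. This leaves two questions. *Which information is lost under gradient writes however large the state is? Which information can be kept once the writes are made safe?*

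We answer both by treating a task as a set of streams and asking whether some choice of losses keeps the answer readable at all lengths. One part of the answer is known: stable convex writes cannot implement a cycle of an encoded finite automaton (Strict Stability, 2026). We give necessary and sufficient conditions for six kinds of memory.

The main result is that the absence of such cycles is the *only* restriction on convex writes. Gradient descent on convex functions of **one real variable** can track every property of the stream that is definable in first-order logic over its ordered positions. The other results locate the cause of overwriting:

1. Least-squares writes necessarily lose the beginning of a stream.
2. General convex writes can keep both its beginning and its end, without protecting earlier losses.
3. Pareto-safe writes necessarily lose its end.

The classes in (1) and (3) are exact reversals of each other. In this setting, safety exchanges a restriction to recent events for a restriction to early events.

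## 2 BACKGROUND AND PROBLEM FORMALIZATION

**Gradient-descent memory writing.** Chunks come from a finite alphabet $\Sigma$. A memory has an initial state in $\mathbb R^P$ and a loss $\ell_a:\mathbb R^P\to\mathbb R$ with $L$-Lipschitz gradient for each $a\in\Sigma$. It takes a fixed number $K\ge1$ of steps per chunk. Throughout, the step size is *stable*: $0<\eta L<2$. We write $M(w)$ for the state after the stream $w\in\Sigma^*$. At a state $X$, with $g=\nabla\ell_a(X)$, a **plain** memory takes the step

$$X^+=X-\eta g. \tag{1}$$

A loss is *least-squares* if $\ell_a(X)=\frac12\|U_aX-v_a\|^2$ for some matrix $U_a$ and vector $v_a$.

**Safe writing.** A **filtered** memory takes steps

$$X^+=X-\eta u,\qquad \langle g,u\rangle\ge\|u\|^2, \tag{2}$$

where $u$ may depend on the whole history. This includes plain steps. It also includes ParetoMem with exact projection and no clipping, for any buffer and slack (Anonymous, 2027, Thm. 6). Define

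$$S(X)=\{Y:\ \ell_b(Y)\le \ell_b(X)\ \text{ for every chunk $b$ written earlier}\}.$$

A filtered memory is **safe** if every step has $X^+\in S(X)$. For convex losses, the canonical safe rule is the **exact Pareto projection**

$$X^+=\Pi_{S(X)}(X-\eta g). \tag{3}$$

It satisfies (2) because $S(X)$ is closed, convex and contains $X$.

**The reading protocol.** A *task* is a language $\mathcal T\subseteq\Sigma^*$. After $w$ has been written, a query $z\in\Sigma^*$ asks whether $wz\in\mathcal T$. Write $u\sim v$ if no query distinguishes $u$ from $v$. The classes of $\sim$, called *residuals*, are the states of the minimal automaton of $\mathcal T$.

**Definition 1 (Tracking).** A memory *tracks* $\mathcal T$ if $\{M(w):w\in\Sigma^*\}$ is bounded and there is a margin $\gamma>0$ such that

$$u\not\sim v\quad\Longrightarrow\quad \|M(u)-M(v)\|\ge\gamma .$$

The reader is otherwise unrestricted. The dimension, losses and margin may depend on the task, but not on the stream length. For plain convex writes, it is equivalent to require a margin only between accepted and rejected streams, since writing a common suffix never increases distances.

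## 3 THE EXACT POWER OF STREAMING GRADIENT WRITES

Table 1 states the classification. In each row, a task is tracked by some memory of that kind **if and only if** it belongs to the class shown. Appendix B defines the classes, and Appendix C contains the proofs.

**Table 1:** Tasks tracked by stable memories, in the sense of Definition 1.

| Write rule | Losses | Exact class | Result |
|---|---|---|---|
| Plain | convex | star-free | Thm. 3 |
| Projection onto a convex set for each chunk | squared distance | star-free and stutter-invariant | Thm. 4 |
| Plain | least-squares | $\mathcal L$-trivial | Thm. 5 |
| Plain | smooth | letter-aperiodic | Thm. 7 |
| Any safe rule | smooth | $\mathcal R$-trivial | Thm. 8 |
| Exact Pareto projection | convex | first-occurrence | Thm. 10 |

### 3.1 Plain Writes

A convex write never moves two states apart. If it preserves their distance, it must translate both by the same vector. This obstructs the usual way to compute a star-free language, a cascade of registers that copy from one another, because copying a bit while keeping the original increases a distance.

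We use a stack of bounded depth instead. Each chunk rewrites a top segment and leaves the rest untouched, and information in the rewritten segment moves strictly downward. We store deeper levels at smaller scales. Every chunk then either translates a pair of states or contracts it sharply, and a convex loss can do both.

> **Takeaway 1: Convex writes track exactly the star-free tasks (Thms. 3, 4).** Each such task is tracked by one scalar, with one step per chunk and $\eta L$ arbitrarily close to $1$. In higher dimension, $\eta=1/L$ suffices. If repeating a chunk does not affect the task, projections onto convex polytopes suffice.

Least-squares writes are weaker, because they act on the difference of two states in the same way wherever those states lie. This class includes every bounded recurrence $M\leftarrow A_aM+b_a$ in which $A_a$ is symmetric with spectrum in $(-1,1]$. Indeed, boundedness on the streams $a^n$ forces $b_a\in\operatorname{range}(I-A_a)$, and the recurrence is then a unit gradient step. One stable layer of the delta rule is an example, with or without scalar decay, when its coefficients depend only on the current chunk.

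> **Takeaway 2: The shape of the loss decides what is overwritten (Thms. 5, 7).** Least-squares writes track exactly the tasks decided by a bounded number of searches backward from the end of the stream. Nonconvex smooth writes can track cycles, provided that no cycle is produced by repeating a single chunk.

### 3.2 Pareto-Safe Writes

Every change of residual moves the state by at least $\gamma$, which lowers the current loss by a fixed amount. A bounded loss can fall by that amount indefinitely only if other chunks raise it again. Safety forbids this.

> **Takeaway 3: Safe writes can change their answer only boundedly often (Thm. 8, Prop. 9).** They track exactly the regular tasks whose minimal automaton has no cycles except self-loops. A filtered memory that tracks any other task must, on some streams, raise earlier losses by a total amount linear in the stream length.

Convexity strengthens the restriction. One short projected step on a chunk certifies that little further progress on that chunk is possible, whatever arrives later.

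> **Takeaway 4: Exact convex protection eventually ignores every chunk (Thm. 10).** For some $k$, all occurrences of a chunk after its $k$-th are irrelevant to the tracked task. Every task with this property can be tracked.

## 4 DIAGNOSTIC TASKS

Table 2 applies the theorems over $\Sigma=\{a,b\}$. If the two chunks assign different values to one key, the first two rows ask for its original value and its current value.

**Table 2:** Whether some memory of each kind tracks the task.

| Task | Plain, least-squares | Plain, convex | Plain, smooth | Safe, smooth | Exact Pareto, convex |
|---|---|---|---|---|---|
| The first chunk is $a$ | no | yes | yes | yes | yes |
| The last chunk is $a$ | yes | yes | yes | no | no |
| Some $b$ follows some $a$ | yes | yes | yes | yes | no |
| The first and last chunks agree | no | yes | yes | no | no |
| The factor $ab$ occurs an even number of times | no | no | yes | no | no |
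| The length is even | no | no | no | no | no |

The negative entries have short witnesses. A least-squares memory eventually cannot separate $b(ab)^n$ from $(ab)^n$. A safe memory eventually cannot separate consecutive prefixes of $abab\cdots$. Exact convex protection cannot separate $b^kab$ from $b^ka$ for large $k$. The last two tasks have cycles labelled $ab$ and $a$, respectively.

## 5 CONCLUSION

Under Definition 1, overwriting is a structural limit of least-squares memory that no increase in dimension removes. Pareto safety can preserve the early information that such a memory loses, but it prevents indefinite revision. Plain convex writes track everything that either approach tracks, and strictly more.

## REPRODUCIBILITY AND AI USE STATEMENT

The results are theoretical, and no experiments were run. This paper was written by an AI system. Its proofs have not been machine-checked.

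## REFERENCES

Anonymous. ParetoMem: A gradient-descent memory for test-time streaming context encoding. Under review at ICLR, 2027.

J. Brzozowski and F. Fich. Languages of R-trivial monoids. *JCSS*, 1980.

J. Brzozowski and R. Knast. The dot-depth hierarchy of star-free languages is infinite. *JCSS*, 1978.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

K. Henckell, S. Lazarus, and J. Rhodes. Prime decomposition theorem for arbitrary semigroups: General holonomy decomposition and synthesis theorem. *J. Pure Appl. Algebra*, 1988.

Y. Kuratov, M. Kairov, A. Bulatov, I. Rodkin, and M. Burtsev. GradMem: Learning to write context into memory with test-time gradient descent. arXiv:2603.13875, 2026.

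R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

J.-É. Pin and P. Weil. Polynomial closure and unambiguous product. *Theory of Computing Systems*, 1997.

M. Rabin. Probabilistic automata. *Information and Control*, 1963.

Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.

I. Schlag, K. Irie, and J. Schmidhuber. Linear transformers are secretly fast weight programmers. *ICML*, 2021.

M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 1965.

[Strict Stability] Strict stability limits reliable counting with test-time gradient updates. arXiv:2612.10530, 2026.

Y. Sun et al. Learning to (learn at test time): RNNs with expressive hidden states. *ICML*, 2025.

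A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

W. Thomas. Classifying regular events in symbolic logic. *JCSS*, 1982.

H. P. Zeiger. Cascade synthesis of finite-state machines. *Information and Control*, 1967.

## A RELATED WORK

**Gradient-descent memory.** The closest result is Theorem 7 of Strict Stability (2026). It uses averaged maps to prove that automata encoded by strictly stable convex updates are aperiodic. The necessity direction of our Theorem 3 is that argument, adapted to a margin in place of an exact finite code. To our knowledge, the converse for a single memory and the other five characterizations are new.

**State tracking in linear recurrences.** Sarrof et al. (2024) obtain the star-free languages from stacks of state space layers, with depth depending on the language. Grazzi et al. (2025) show that allowing the eigenvalue $-1$ enables parity. That is the boundary $\eta L=2$, which we exclude. Our constructions use one layer whose loss depends only on the current chunk.

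**Continual learning.** Evron et al. (2022) analyze forgetting through alternating projections, and ParetoMem bounds loss increases over a window. These works bound losses, whereas we characterize the information that remains readable.

**Automata theory.** The algebraic tools are classical. Deriving regularity from a margin goes back to Rabin (1963). Lemma 2 is a form of the coding behind the holonomy decomposition (Zeiger, 1967; Henckell et al., 1988), and we prove the version we need. The backward searches in Theorem 5 mirror the description of $\mathcal R$-trivial languages by Brzozowski and Fich (1980). Our contribution is to realize these structures by gradient steps and to match them with the limits of each write rule.

## B STANDING SETUP AND DEFINITIONS

We use *chunk* and *letter* interchangeably. Write $u\equiv v$ if $xu\sim xv$ for all words $x$. The quotient $N=\Sigma^*/{\equiv}$ is the syntactic monoid, and $[w]$ is the class of $w$. It is finite when $\mathcal T$ is regular. In a monoid $N$, the relations $s\,\mathcal L\,t$, $s\,\mathcal R\,t$ and $s\,\mathcal J\,t$ mean $Ns=Nt$, $sN=tN$ and $NsN=NtN$, respectively.

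**Definition B.1 (Classes).** A regular task is:

- *star-free* if, for all words $u,v$, we have $uv^{n+1}\sim uv^n$ for all large $n$;
- *letter-aperiodic* if this holds whenever $v$ is one letter;
- *stutter-invariant* if $aa\equiv a$ for every letter $a$;
- *$\mathcal L$-trivial* if $s\,\mathcal L\,t$ implies $s=t$ in $N$;
- *$\mathcal R$-trivial* if its minimal automaton has no cycles except self-loops;
- *first-occurrence* if, for some $k\ge 1$, membership is unchanged by deleting all but the first $k$ occurrences of each letter.

The first condition is equivalent to aperiodicity of $N$, to having a star-free expression, and to first-order definability (Schützenberger, 1965; McNaughton & Papert, 1971). The $\mathcal L$-trivial languages are the reversals of the $\mathcal R$-trivial ones (Brzozowski & Fich, 1980).

**Fact B.2 (Green's relations; see Pin, 1986).** In a finite monoid, $st\,\mathcal J\,s$ implies $st\,\mathcal R\,s$, and $ts\,\mathcal J\,s$ implies $ts\,\mathcal L\,s$. Right multiplication preserves $\mathcal L$, and left multiplication preserves $\mathcal R$. If the monoid is aperiodic, an element is determined by its $\mathcal L$-class together with its $\mathcal R$-class.

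**Fact B.3 (Interpolation; Taylor et al., 2017).** Take finitely many triples $(x_i,g_i,f_i)$, and let $\Delta$ denote the value at $j$ minus the value at $i$. They are the points, gradients and values of a convex $L$-smooth function if and only if, for all $i,j$,

$$\Delta f-\langle g_i,\Delta x\rangle\ \ge\ \tfrac1{2L}\|\Delta g\|^2. \tag{4}$$

Apply this with constant $2L$ to $f+\frac L2\|x\|^2$. It follows that the triples come from an $L$-smooth function if and only if, for all $i,j$,

$$\big|\Delta f-\tfrac12\langle g_i+g_j,\Delta x\rangle\big|\ \le\ \tfrac L4\|\Delta x\|^2-\tfrac1{4L}\|\Delta g\|^2. \tag{5}$$

**Fact B.4 (Moreau, 1965).** If $\varphi:\mathbb R^P\to\mathbb R$ is convex, then $\ell(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth. If $g\in\partial\varphi(z)$, then $\nabla\ell(z+g)=g$.

**Constants.** A filtered step has length at most $\eta\|g\|$. So if the states $M(w)$ are bounded, the inner iterates are bounded too. On the set of all iterates, let $D$ bound the diameter, $G$ the gradient norms, and $B$ the oscillation of each loss. Put $c=1/\eta-L/2>0$.

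All constructions below use $K=1$. The necessity proofs for Table 1 hold for every fixed $K$.

## C TAKEAWAYS: FORMAL STATEMENTS AND PROOFS

### C.1 Preliminary lemmas

**Lemma 1 (Regularity and progress).** *Every tracked task is regular. A filtered step on $a$ lowers $\ell_a$ by at least $c\|X^+-X\|^2$. Hence, in a filtered memory tracking $\mathcal T$,*

$$wa\not\sim w\quad\Longrightarrow\quad \ell_a(M(w))-\ell_a(M(wa))\ge c\gamma^2/K. \tag{6}$$

*Proof.* Representatives of distinct residuals give a bounded $\gamma$-separated subset of $\mathbb R^P$, which must be finite. Smoothness and (2) give

$$\ell_a(X^+)\le\ell_a(X)-\eta\|u\|^2+\tfrac L2\eta^2\|u\|^2=\ell_a(X)-c\|X^+-X\|^2.$$

Summing over the $K$ steps and applying Cauchy–Schwarz gives (6). □

A *stack automaton* has a finite digit set $\Gamma$ and states $q\in Q\subseteq\Gamma^h$. Each transition $q\mapsto q\cdot a$ has a *rewriting depth* $r_a(q)\in\{0,\dots,h\}$, subject to two conditions.

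- **(S1)** If $m>r_a(q)$, then $(q\cdot a)_m=q_m$.
- **(S2)** The letter $a$ and the digits $q_1,\dots,q_{m-1}$ determine whether $m\le r_a(q)$. If so, they also determine $(q\cdot a)_m$.

Fix $a$, take two states $q,q'$, and put $r=r_a(q)$. These conditions leave two cases.

- **Case A.** The states agree on levels $1,\dots,r$. Then $r_a(q')=r$. Their successors agree on those levels, and both states keep all deeper digits.
- **Case B.** The states first disagree at a level $m\le r$. Then $m\le r_a(q')$, and their successors agree on levels $1,\dots,m$.

**Lemma 2 (Stack coding).** *For every star-free task there is a stack automaton whose state after $w$ determines $[w]$.*

*Proof.* Adjoin a new zero to $N$, and a marker $\triangleright$ with $[\triangleright]=0$. The monoid remains finite and aperiodic. Number its $\mathcal J$-classes $1,\dots,h+1$ so that multiplication on either side never decreases the number. Call this number the *level*, written $\operatorname{lev}$. The identity has level $1$, and zero has level $h+1$. In products we identify letters with their values.

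For $w=a_1\cdots a_n$, put $a_0=\triangleright$ and $s_j=[a_{j+1}\cdots a_n]$ for $0\le j\le n$. Call position $j$ a *drop of level $m$* if

$$\operatorname{lev}(s_j)=m<\operatorname{lev}(a_js_j).$$

Position $0$ is always a drop. Levels do not decrease as suffixes lengthen, so each level has at most one drop. For $1\le m\le h$, let $q_m(w)$ be the pair consisting of $a_j$ and the $\mathcal R$-class of $s_j$ at that drop. Let it be a blank digit if there is no such drop.

*Step 1 (decoding).* The digits $q_1,\dots,q_{m-1}$ determine $(a_j,s_j)$ for every drop of level less than $m$.

To see this, process the drops from right to left, which is the order of increasing level. For the rightmost drop put $t=1$. For any other, put $t=a_{j'}s_{j'}$, where $j'$ is the drop just processed. No drop intervenes, so $s_j$ is a left multiple of $t$ of the same level. Thus $s_j\,\mathcal L\,t$. The digit supplies the $\mathcal R$-class of $s_j$, and Fact B.2 determines $s_j$.

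In particular, $q(w)$ determines $s_0=[w]$.

*Step 2 (rewriting depth).* Fix the next letter $a$. Call a suffix of $\triangleright w$ with value $t$ *settled* if $\operatorname{lev}(ta)=\operatorname{lev}(t)$. The whole word is settled. Let $r+1$ be the least level of a settled suffix.

Suffixes of equal level are $\mathcal L$-equivalent, so they are either all settled or all unsettled. The shortest suffix of any given level at most $m$ is empty or begins at a drop of level less than $m$. By Step 1, the digits $q_1,\dots,q_{m-1}$ therefore determine whether $r+1\le m$.

*Step 3 (levels beyond $r$).* Let $t$ be the value of the shortest suffix of level $r+1$. Then $ta\,\mathcal R\,t$. The positions to the left of this suffix are exactly those with $\operatorname{lev}(s_j)>r$. For them, $s_j$ is a left multiple of $t$, so

$$s_ja\ \mathcal R\ s_j,\qquad a_js_ja\ \mathcal R\ a_js_j .$$

Appending $a$ thus preserves whether each is a drop, as well as its level and digit.

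Every other position, including the new one, begins a suffix of $\triangleright wa$ of level at most $\operatorname{lev}(ta)=r+1$. If it is a drop, its level is at most $r$. This proves (S1).

*Step 4 (levels up to $r$).* An old position that was not a drop cannot become one, since $a_js_j\,\mathcal L\,s_j$ implies $a_js_ja\,\mathcal L\,s_ja$. So a drop of $wa$ at a level $m\le r$ is either the new position, whose pair is $(a,1)$, or an old drop $j$ with $\operatorname{lev}(s_ja)=m$.

In the second case $\operatorname{lev}(s_j)\le r$, so that suffix is unsettled. Hence $\operatorname{lev}(s_j)<m$. By Step 1, all candidates are known from $a$ and $q_1,\dots,q_{m-1}$, and so is $q_m(wa)$. Together with Step 2, this proves (S2).

Steps 2–4 also show that $q(wa)$ depends only on $q(w)$ and $a$. Take $Q=\{q(w):w\in\Sigma^*\}$. □

### C.2 Proof of Takeaway 1: convex writes

**Theorem 3 (Convex writes).** *The following are equivalent.*

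1. *$\mathcal T$ is star-free.*
2. *A stable plain memory with convex losses tracks $\mathcal T$.*
3. *For every $\delta\in(0,1)$, such a memory tracks $\mathcal T$ with $P=K=1$ and $\eta L=1+\delta$.*
4. *Such a memory tracks $\mathcal T$ with $K=1$ and $\eta L=1$.*

*In (3) and (4), the set of reachable states can be taken to be finite.*

*Proof.* Statements (3) and (4) each imply (2).

*(2) ⇒ (1).* Consider two states with difference $d$, and let $d^+$ be their difference after one step on the same loss. Adding inequality (4) in both directions gives $\langle\Delta g,d\rangle\ge\|\Delta g\|^2/L$. Therefore

$$\|d^+\|^2\le\|d\|^2-\kappa\|d^+-d\|^2,\qquad \kappa=\tfrac{2}{\eta L}-1>0.$$

Fix $u$ and a nonempty word $v$. Put $X_n=M(uv^n)$ and $d_n=X_{n+1}-X_n$. Apply the inequality along the $K|v|$ steps that write $v$, starting from $X_n$ and $X_{n+1}$. By Cauchy–Schwarz,

$$\|d_{n+1}\|^2\le\|d_n\|^2-\frac{\kappa}{K|v|}\|d_{n+1}-d_n\|^2.$$

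Hence $d_{n+1}-d_n\to0$. For every fixed $J$,

$$J\|d_n\|\le\|X_{n+J}-X_n\|+o(1)\le D+o(1).$$

So $d_n\to0$, and $uv^{n+1}\sim uv^n$ for all large $n$. Regularity follows from Lemma 1.

*(1) ⇒ (3).* Take the automaton of Lemma 2, with digits $0,\dots,|\Gamma|-1$. Set

$$\varepsilon=\frac{\delta}{4|\Gamma|},\qquad x(q)=\sum_{m=1}^h q_m\varepsilon^m .$$

Levels beyond $m$ contribute at most $2|\Gamma|\varepsilon^{m+1}=\delta\varepsilon^m/2$ to a difference of codes. So states that first disagree at level $m$ have codes at least $\varepsilon^m/2$ apart.

Fix $a$ and put $g(q)=x(q)-x(q\cdot a)$. Take $q\ne q'$. In Case A, $g(q)=g(q')$. In Case B,

$$|x(q\cdot a)-x(q'\cdot a)|\le\tfrac\delta2\varepsilon^m\le\delta\,|x(q)-x(q')|.$$

Thus every slope $\Delta g/\Delta x$ lies in $[0,1+\delta]$.

Interpolate the points $(x(q),g(q))$ piecewise linearly, extend by constants, and let $\ell_a$ be an antiderivative. It is convex and $(1+\delta)$-smooth. A unit gradient step maps $x(q)$ to $x(q\cdot a)$. Start at the code of the initial state. The finitely many codes are distinct and determine the residual, so this memory tracks $\mathcal T$.

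*(1) ⇒ (4).* Now identify the digits with the standard basis of $\mathbb R^\Gamma$. Extend each state $q$ by a *trace* $\rho\in\Gamma^h$. When a level is rewritten, its trace becomes its old digit. Other traces are unchanged, and the initial trace is arbitrary. With $\varepsilon=1/10$, encode $(q,\rho)$ in $(\mathbb R^\Gamma)^h$ by the blocks

$$x^m=\varepsilon^m\big(q_m+\tfrac14\rho_m\big).$$

This code is injective.

Fix $a$. For an extended state $i=(q,\rho)$, let $x_i$ be its code and $F_i$ the code of its successor. Put $g_i=x_i-F_i$, $y=q\cdot a$ and $r=r_a(q)$. For $m\le r$,

$$F_i^m=\varepsilon^m\big(y_m+\tfrac14q_m\big),\qquad g_i^m=\varepsilon^m\big(\tfrac34q_m+\tfrac14\rho_m-y_m\big),$$

while $g_i^m=0$ for $m>r$. Define

$$f_i=-\tfrac14\sum_{m\le r}\varepsilon^{2m}\langle y_m,q_m\rangle,\qquad \sigma_{ij}=f_j-f_i-\langle g_i,F_j-F_i\rangle .$$

We claim that, for every other extended state $j=(q',\rho')$,

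$$\text{either }\ \sigma_{ij}>0,\qquad\text{or }\ \sigma_{ij}=0\ \text{ and }\ f_i=f_j. \tag{7}$$

In Case A, $f_i=f_j$, and $F_i,F_j$ agree on every level where $g_i$ can be nonzero. This is the second alternative.

In Case B, split $\sigma_{ij}$ by levels. Levels less than $m$ contribute zero. At level $m$ the terms involving $y_m$ cancel, leaving

$$\tfrac14\varepsilon^{2m}\big\langle\tfrac34q_m+\tfrac14\rho_m,\ q_m-q'_m\big\rangle\ \ge\ \tfrac18\varepsilon^{2m}.$$

At a level $n>m$, we have $\|g_i^n\|\le2\varepsilon^n$ and $\|F_j^n-F_i^n\|\le\frac52\varepsilon^n$. That level contributes at most $(\frac14+5)\varepsilon^{2n}$ in absolute value. These contributions total less than $\frac6{99}\varepsilon^{2m}<\frac18\varepsilon^{2m}$. This proves (7).

Let $\varphi(z)=\max_i\{f_i+\langle g_i,z-F_i\rangle\}$. By (7), $\varphi(F_i)=f_i$, so $g_i\in\partial\varphi(F_i)$. Fact B.4 gives a convex $1$-smooth loss with $\nabla\ell_a(x_i)=g_i$. Its unit gradient step maps $x_i$ to $F_i$, as required. □

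**Theorem 4 (Alternating projections).** *A task is tracked by writes $M\leftarrow\Pi_{C_a}(M)$, for some nonempty closed convex sets $C_a$, if and only if it is star-free and stutter-invariant. Polytopes suffice.*

*Proof.* A projection is a unit gradient step on the convex $1$-smooth loss $\frac12\operatorname{dist}(\cdot,C_a)^2$. It is also idempotent. Together with Theorem 3, this proves necessity.

Conversely, take the memory just constructed for Theorem 3(4). Write $x(w)$ for its code after $w$, and $f^a(w)$ for the number $f_i$ attached to that state and the letter $a$. Let $\bar w$ be $w$ with every run of equal letters shortened to one letter.

Add a block $\mathbb R^\Sigma$ with basis $(e_b)$. For a large constant $\Lambda$, define

$$X(w)=\Big(x(\bar w),\ \big(\Lambda+f^b(u)/\Lambda\big)e_b\Big)\qquad\text{when }\bar w=ub.$$

The empty word has its original code and second block zero. There are finitely many codes. Each determines the residual, because $w\equiv\bar w$.

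Let $C_a$ be the convex hull of the codes of words ending in $a$. If $w$ ends in $a$, then $X(wa)=X(w)\in C_a$, as required.

Suppose $w$ does not end in $a$. Every generating point of $C_a$ has the form $X(w'a)$ with $w'$ not ending in $a$. Let $i,j$ be the extended states after $\bar w,\bar w'$. Since $X(w)$ has no $e_a$ component,

$$\big\langle X(w)-X(wa),\ X(w'a)-X(wa)\big\rangle=-\sigma_{ij}-\frac{f_i(f_j-f_i)}{\Lambda^2}.$$

By (7), all these finitely many quantities are nonpositive for large $\Lambda$. This is the variational characterization of $X(wa)=\Pi_{C_a}X(w)$. □

### C.3 Proof of Takeaway 2: least-squares and nonconvex writes

**Theorem 5 (Least-squares writes).** *A stable plain memory with least-squares losses can track $\mathcal T$ if and only if $\mathcal T$ is $\mathcal L$-trivial. One step per chunk with $\eta=1/L$ suffices.*

*Proof. Necessity.* Fix words $x,y$, not both empty. Put $H_a=U_a^\top U_a$, and let $V$ be the sum of the ranges of $H_a$ over the letters of $xy$. Every step on one of these letters moves the state by a vector in $V$.

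On differences of states, the step acts as $I-\eta H_a$. This matrix preserves $V$ and is symmetric with spectrum in $(-1,1]$. It strictly shortens a vector $z$ unless $H_az=0$, in which case it fixes $z$. A vector whose norm survives the whole word $xy$ is therefore orthogonal to $V$. By compactness of the unit sphere, writing $xy$ contracts differences in $V$ by a factor $\theta<1$.

For every $u$, the difference $M(uy)-M(u)$ lies in $V$. Hence

$$\|M(uy(xy)^n)-M(u(xy)^n)\|\le\theta^nD.$$

It follows that $y(xy)^n\equiv(xy)^n$ for large $n$. Now suppose $t=[y]s$ and $s=[x]t$ in $N$. Then $s=[xy]^ns$, so $t=[y][xy]^ns=[xy]^ns=s$.

*Sufficiency, Step 1 (registers).* Put $h=|N|$, and give the letters distinct codes $\nu(a)\in(0,1]$. For a list $B_1,\dots,B_h$ of subsets of $\Sigma$, define registers, initially zero, by

$$p_i(wa)=\begin{cases}\nu(a)&a\in B_i,\ i=1,\\ p_{i-1}(w)&a\in B_i,\ i>1,\\ p_i(w)&a\notin B_i.\end{cases}$$

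Register $i$ reports the result of $i$ backward searches. It finds the last letter in $B_i$, then the last letter in $B_{i-1}$ strictly before it, and so on. It holds the code of the final letter found, or zero if a search fails.

The registers of all such lists determine $[w]$. Indeed, scan $w$ from the right, starting with $s=1$. Search for the next letter in $\{a:[a]s\ne s\}$, replace $s$ by $[a]s$, and repeat. By $\mathcal L$-triviality, no value of $s$ recurs. So at most $h$ searches are made, and each result is held by some register. When a search fails, $s=[w]$.

*Step 2 (gradient realization).* Fix a list and a small $\varepsilon\in(0,\frac12)$. Choose unit vectors $k_1,\dots,k_h$ with $\langle k_i,k_{i+1}\rangle=-\varepsilon$ and all other pairs orthogonal. Their Gram matrix is positive definite and has norm at most $L:=1+2\varepsilon$. Set

$$\ell_a(M)=\tfrac12\sum_{i:\,a\in B_i}\big(\langle k_i,M\rangle-\varepsilon\nu(a)\mathbf 1_{i=1}\big)^2,\qquad \eta=1/L.$$

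Start at zero and write $M=\sum_i\varepsilon^iy_ik_i$. A step on $a$ leaves $y_i$ exactly unchanged when $a\notin B_i$. When $a\in B_i$, it gives

$$y_i^+=y_{i-1}+(1-\eta)(y_i-y_{i-1})+\eta\varepsilon^2y_{i+1},$$

where $y_0=\nu(a)$ and $y_{h+1}=0$.

Assume $10h\varepsilon\le1$. We show by induction on the stream that $|y_i-p_i|\le10i\varepsilon$ for all $i$. The hypothesis gives $|y_i|\le2$. Since $1-\eta\le2\varepsilon$, an updated coordinate satisfies

$$|y_i^+-y_{i-1}|\le8\varepsilon+2\varepsilon^2\le10\varepsilon.$$

Its new error is thus at most $10(i-1)\varepsilon+10\varepsilon$. The other errors do not change.

Choose $10h\varepsilon$ below one third of the smallest gap in $\{0\}\cup\nu(\Sigma)$. The coordinates $y$ are then bounded and determine the registers with a fixed margin. The same holds for $M$, since $y\mapsto M$ is linear and injective. The direct sum over all lists tracks $\mathcal T$. □

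One might hope to close the gap between Theorems 3 and 5 with a few more layers. Call a sequence of memories a *symbolic cascade* if each tracks a task over its own finite input alphabet and passes each input symbol, together with its current residual, to the next. The cascade decides membership from its final output symbol.

**Corollary 6 (Depth separation).** *For every $d$, some task is tracked by one scalar with convex losses but is decided by no symbolic cascade of $d$ stable plain least-squares memories, whatever their dimensions.*

*Proof.* We use two results about first-order logic on words. Every language recognized by a finite $\mathcal L$-trivial monoid has both a $\Sigma_2$ and a $\Pi_2$ definition (Pin & Weil, 1997). For every $k$, some star-free language has no $\Sigma_k$ definition (Brzozowski & Knast, 1978; Thomas, 1982). Here $\Sigma_k$ and $\Pi_k$ allow $k$ alternating quantifier blocks, beginning with $\exists$ and $\forall$, respectively.

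By Theorem 5, each layer's output at a position has both a $\Sigma_2$ and a $\Pi_2$ description in terms of its input. Substituting predicates that are both $\Sigma_k$ and $\Pi_k$ into these descriptions gives predicates that are both $\Sigma_{k+1}$ and $\Pi_{k+1}$. So $d$ layers decide only $\Sigma_{d+1}$ languages. Apply Theorem 3 to a star-free language outside that class. □

**Theorem 7 (Smooth writes).** *A stable plain memory with smooth losses can track $\mathcal T$ if and only if $\mathcal T$ is letter-aperiodic.*

*Proof.* Along the streams $ua^n$, the loss $\ell_a$ is nonincreasing and bounded. By (6), the residual changes only finitely often. This proves necessity.

Conversely, choose $n\ge1$ such that $q\cdot a^n=q\cdot a^{n+1}$ for all residuals $q$ and letters $a$. Represent a nonempty stream by a triple $i=(q,b,m)$. Here $b$ is its last letter, $m$ is the length of its final run capped at $n$, and $q$ is the residual before that run. Add one state for the empty stream. These states form an automaton, and they determine the residual $q\cdot b^m$.

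Encode $i$ by $x_i=(t_i,z_i)=(m e_b,\ \varepsilon e_i)$, with $t_i=0$ for the empty stream. Fix $a$ and put $g_i=x_i-x_{i\cdot a}$. On the first block, $a$ acts as a unit gradient step on the $1$-smooth function

$$\psi(t)=\chi(t_a)+\tfrac12\sum_{b\ne a}t_b^2,\qquad \chi'(s)=-\min\{1,(n-s)_+\},$$

where $t_b$ denotes the $b$-coordinate of $t$. Put $f_i=\psi(t_i)$. We verify (5) with $L=\frac32$ for distinct states $i,j$.

If $t_i\ne t_j$, then at $\varepsilon=0$ the inequality holds with $L=1$, and hence strictly with $L=\frac32$. It therefore holds for small $\varepsilon$.

If $t_i=t_j=ne_a$, both gradients vanish and $f_i=f_j$, so it holds.

Otherwise $t_i=t_j$ and $a$ changes the first block. The second blocks of the successors are then orthogonal to $z_i$ and $z_j$. The left side of (5) is zero, and $\|\Delta g\|^2\le2\|\Delta x\|^2$. The right side is at least $(\frac38-\frac13)\|\Delta x\|^2\ge0$.

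Fact B.3 now supplies the losses, with $\eta=1$. □

### C.4 Proof of Takeaway 3: safe writes

Let $n(w)$ count the writes in $w$ that change the residual. Define the *harm* $H(w)$ as the sum, over all writes and all chunk types $b$ written earlier, of the positive part of the change in $\ell_b$.

**Theorem 8 (Safe writes).** *Every stable filtered memory that tracks a task satisfies*

$$H(w)\ \ge\ \frac{c\gamma^2}{K}\big(n(w)-|\Sigma|\big)-|\Sigma|B. \tag{8}$$

*A stable safe memory with smooth losses can track $\mathcal T$ if and only if $\mathcal T$ is $\mathcal R$-trivial. One scalar suffices, with plain steps that are already safe.*

*Proof.* After the first write of $b$, the total decrease of $\ell_b$ is at most $B$ plus its total increase. At most $|\Sigma|$ residual changes occur at first occurrences. By (6), each remaining change contributes a decrease of at least $c\gamma^2/K$. Summing over $b$ gives (8).

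If the minimal automaton has a cycle through two or more states, repeating that cycle makes $n(w)$ grow linearly in $|w|$. Then $H(w)$ also grows linearly. A safe memory has $H(w)=0$, so it tracks only $\mathcal R$-trivial tasks.

Conversely, number the residuals so that $q\cdot a\ge q$ for every letter $a$. Use the triples

$$x_q=\varepsilon^q,\qquad g_q=x_q-x_{q\cdot a},\qquad f_q=x_q^2/3 .$$

For $p<q$, divide positions and gradients by $x_p$, and values by $x_p^2$. This rescaling preserves (5). As $\varepsilon\to0$, the triple of $q$ tends to $(0,0,0)$. The triple of $p$ tends to $(1,1,\frac13)$ if $a$ moves $p$, and to $(1,0,\frac13)$ otherwise.

With $L=\frac32$, inequality (5) becomes $\frac16<\frac5{24}$ in the first case and $\frac13<\frac38$ in the second. So for small $\varepsilon$ there are $\frac32$-smooth losses whose unit steps follow the automaton. Every loss equals $x_q^2/3$ at $x_q$, and no transition increases $x_q$. Thus every step is safe. □

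**Remark (Finite windows).** Suppose a filtered memory protects only the last $W$ chunks, exactly. On a stream $uv^n$ with $|v|\le W+1$, after the first copy of $v$, every letter of $v$ is always either protected or being written. The same proof shows that a tracked task has no nontrivial cycle of length at most $W+1$. Even $W=1$ therefore excludes tracking the last chunk.

The restriction also survives when old losses are replaced by stale gradients.

**Proposition 9 (Stale anchors).** *Let $K=1$, and let $u_t$ be the projection of the current gradient $g_t$ onto $\{u:\langle u,g_s\rangle\ge0\text{ for all }s<t\}$. This is ParetoMem's exact filter with zero slack and no eviction. Every task it tracks is $\mathcal R$-trivial, and $n(w)\le D^2/\gamma^2$ for all $w$.*

*Proof.* By the optimality conditions for the projection, $u_s$ is a nonnegative combination of $g_1,\dots,g_s$. Hence $\langle u_t,u_s\rangle\ge0$ whenever $t>s$. Therefore

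$$n(w)\gamma^2\le\sum_t\|\eta u_t\|^2\le\Big\|\sum_t\eta u_t\Big\|^2\le D^2 .$$

This excludes nontrivial cycles. □

### C.5 Proof of Takeaway 4: exact convex protection

**Theorem 10 (Exact Pareto projection).** *A stable memory with convex losses and rule (3) can track $\mathcal T$ if and only if $\mathcal T$ is a first-occurrence task.*

*Proof. Necessity.* Consider a step $X\to X^+$ on $a$, with gradient $g$. Every later state $Y$ lies in $S(X)$, because a protected chunk stays protected. The projection inequality gives

$$\eta\langle g,X^+-Y\rangle\le\langle X-X^+,X^+-Y\rangle .$$

By convexity,

$$\ell_a(X)-\ell_a(Y)\le\langle g,X-Y\rangle\le(G+D/\eta)\,\|X-X^+\|. \tag{9}$$

After the first write of $a$, the loss $\ell_a$ never increases. By Lemma 1, some step among occurrences $2,\dots,k$ of $a$ has squared length at most $B/(c(k-1))$. Applying (9) to that step, the total decrease of $\ell_a$ after the $k$-th occurrence is at most

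$$(G+D/\eta)\sqrt{\frac{B}{c(k-1)}}.$$

Choose $k$ so that this is less than $c\gamma^2/K$. By (6), $wa\sim w$ whenever $w$ contains at least $k$ copies of $a$. Since $\sim$ is preserved by appending letters, all later occurrences can be deleted without changing membership.

*Sufficiency.* Take as states the words $u$ containing each letter at most $k$ times. Let $m_a(u)$ be $k$ minus the number of occurrences of $a$ in $u$. Set $u\cdot a=ua$ if $m_a(u)>0$, and $u\cdot a=u$ otherwise. This automaton determines the residual. Encode it by

$$x(u)=\Big(\sum_b m_b(u)^2e_b,\ z(u)\Big),\qquad z(u)=\varepsilon\,2^{-|u|}e_u .$$

Let $\psi'$ interpolate the values $\psi'(m^2)=(2m-1)_+$, for $0\le m\le k$, piecewise linearly, with constant extension. Its slopes lie in $[0,1]$, so $\psi$ is convex and $1$-smooth. For the letter $a$, put

$$g(u)=x(u)-x(u\cdot a),\qquad f(u)=\psi(m_a(u)^2)+\tfrac12\|z(u)\|^2\,\mathbf 1_{m_a(u)>0}.$$

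We verify (4) with $L=\frac32$ for $u\ne u'$.

If $m_a(u)\ne m_a(u')$, then at $\varepsilon=0$ the data come from $\psi$ and have distinct gradients. The inequality holds with $L=1$, and hence strictly with $L=\frac32$. It persists for small $\varepsilon$.

If $m_a(u)=m_a(u')=0$, both sides vanish.

If $m_a(u)=m_a(u')>0$, the words $u,u',ua,u'a$ are distinct. The left side is $\frac12\|\Delta z\|^2$. The right side is $\frac13(1+\frac14)\|\Delta z\|^2$, which is smaller.

So there are convex losses whose plain unit steps follow the automaton. Writing $b\ne a$ preserves $m_a$ and does not increase $\|z\|$, so it does not increase $\ell_a$. Writing $a$ does not increase $\ell_a$ either. Every plain step therefore lies in $S(X)$ and coincides with (3). □

## D LIMITATIONS AND FUTURE WORK

**Losses and precision.** The sufficiency proofs design the losses for the task. They do not show that a particular backbone supplies those losses or that training finds them. Arithmetic is exact, and the margin can be exponentially small in the stack depth. The scalar result concerns dimension and gives no saving in bits.

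**Stream length.** Tracking requires one margin for all lengths over a fixed alphabet. A task outside a class may still be solved on streams of bounded length.

**Other write rules.** For ParetoMem with exact projection, positive slack and a finite buffer, we prove the harm bound (8) but no exact classification. For rule (3) restricted to least-squares losses, Theorem 10 gives only necessity. Momentum and stacks with continuous interfaces between layers are not covered.
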